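# Robust Load Balancing with Polylogarithmic Spare Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identical processor sharing servers, each holding at most $\theta\ge2$ jobs. Jobs arrive as a Poisson process and have i.i.d. sizes of mean $1$, which the dispatcher does not see. At critical load, the best insensitive policy blocks a fraction of order $n^{-\theta/(\theta+1)}$ of the jobs, whatever the job-size distribution. We show that a guarantee valid for all distributions can be obtained at a much lower price. We construct a single policy whose critical blocking probability is $O(\log^4 n/n)$, uniformly over all job-size distributions of mean $1$. The policy uses the arrival rate and the mean size, has memory, and may reject a job when room is available. It never holds back or migrates a job. Conversely, for each distribution, every size-blind policy blocks a fraction at least $c_\theta/n$ at critical load. For fixed $\theta$, the optimality gap of insensitive load balancing at this load is therefore a factor $n^{1/(\theta+1)+o(1)}$ for every job-size distribution. We also obtain a distribution-free staffing rule: at arrival rate $\lambda$, any blocking target polynomially small in $\lambda$ can be met with $\lambda+O(\log^4\lambda)$ servers.

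## 1 Introduction

The operator of a server farm usually has a good estimate of the offered load and a poor one of the job-size distribution. A dimensioning rule is thus most useful when it holds for all distributions with a given mean. This paper asks how much capacity such a guarantee costs, when jobs must be dispatched on arrival to processor sharing servers with finite buffers. Two lines of research bear on the question.

The first obtains robustness from reversibility. Bonald, Jonckheere and Proutière [2] identified the best insensitive routing rule, that is, the best rule based on queue lengths whose stationary law depends on the job sizes only through their mean. Token implementations and heterogeneous systems are studied in [3, 4]. Jonckheere and Prabhu [9] found the large-system behaviour of this rule. With buffer size $\theta$, its critical blocking probability is of order $n^{-\theta/(\theta+1)}$, and square-root staffing is replaced by a margin of order $\lambda^{1/(\theta+1)}$. They asked whether sensitive policies obey similar scalings, and whether the optimality gap can be quantified for particular families of job-size distributions.

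The second line studies sensitive policies such as join-the-shortest-queue (JSQ) and join-the-idle-queue (JIQ) [13]. For exponential job sizes, these are known to operate efficiently with far less spare capacity [7, 12, 14]. Other distributions are much harder to treat. Foss and Stolyar [5] analyse JIQ with general sizes at loads below $1/2$. Liu, Gong and Ying [11] treat Coxian sizes at first-come first-served servers, with spare capacity $n^{1-\alpha}$, $\alpha<1/2$, and with constants that depend on the distribution. To our knowledge, no bound that is uniform in the distribution has improved on the exponent $\theta/(\theta+1)$. It was therefore conceivable that every policy is driven back to this exponent by some distribution, possibly depending on $n$.

### Contributions

We show that this is not the case. For the model of [9] with fixed $\theta\ge2$, we determine the optimal critical blocking probability of size-blind dispatching, up to logarithmic factors, for every job-size distribution. If $B^\pi(G)$ is the blocking probability of policy $\pi$ under a distribution $G$ of mean $1$, then for $\lambda=n$ large,

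$$
\frac{c_\theta}{n}\;\le\;\inf_G\,\inf_\pi B^\pi(G)\;\le\;\inf_\pi\,\sup_G B^\pi(G)\;\le\;\frac{C\log^4 n}{n}.
\tag{1}
$$

Policies may use memory, admission control and the value of $\lambda$. The distributions may be lattice, may have infinite variance, and may depend on $n$. Thus ignorance of $G$ costs at most a polylogarithmic factor, whereas insensitivity costs a power of $n$. This answers the question of [9] on optimality gaps, at the level of exponents, for all distributions at once.

The lower bound is Theorem 1 and the upper bound follows from Theorem 2. Both are non-asymptotic and extend below the critical load. The policy puts at most two jobs on a server, and can be tuned so that the mean delay due to sharing also vanishes (Corollary 3).

The construction rests on one observation. If a server always replaces a distinguished job on completion, its requests for jobs form a renewal process run at a variable speed. When the speed is independent of that renewal process, the long-run mean number of requests depends only on the mean job size. We enforce this independence by arranging the servers in levels of geometrically decreasing size, each of which absorbs the fluctuations created by the previous one.

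Some ingredients have precedents. Servers that follow their own dynamics and request jobs are used by Hong, Xie and Wang [8] for stochastic bin packing, with a square-root optimality gap. The nearly critical renewal equation in Section 5 is akin to the branching description of processor sharing [6]. Lemma 3(c) is a discrete form of the log-concavity of scale functions of one-sided Lévy processes (see [1, Ch. VII]).

## 2 Review of the optimal insensitive policy

*Notation.* We write $x^\pm=\max(\pm x,0)$, $\|f\|_1=\sum_y|f(y)|$, and $*$ for convolution on $\mathbb Z$. Sequences indexed by $t\ge1$ are extended by $0$ to $t\le0$. The letters $c,C$ denote positive absolute constants whose values may change from line to line. In particular, they never depend on the job-size distribution.

When server $i$ holds $x_i$ jobs, the policy of [2] selects it with probability proportional to $\theta-x_i$. Its blocking probability $B^{\rm ins}$ is the same for all job-size distributions of mean $1$. It is shown in [9] that, for fixed $\theta$ and $\lambda=n+an^{1/(\theta+1)}$ with $a\in\mathbb R$,

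$$
\lim_{n\to\infty} n^{\theta/(\theta+1)}B^{\rm ins}
=\left(\int_0^\infty \exp\Big(au-\frac{u^{\theta+1}}{(\theta+1)!}\Big)\,du\right)^{-1}.
\tag{2}
$$

At $\lambda=n$, all but a vanishing fraction of the servers are full. We use these facts only for comparison.

## 3 Model and preliminary results

There are $n$ processor sharing servers of speed $1$, each with room for $\theta$ jobs. Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are independent copies of a variable $S\ge0$ with law $G$ and mean $1$. The system starts empty. We write $\Delta=n-\lambda$ for the spare capacity.

A *policy* either rejects an arriving job or sends it immediately and irrevocably to a server with room. Policies are size-blind: a decision may depend only on past arrivals, decisions and departures, and on independent randomization. The dispatcher sees which job departs, so it can compute the size of a job once that job has left. The blocking probability is

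$$
B^\pi(G)=\limsup_{T\to\infty}\frac{\mathbb E[\text{number of jobs rejected in }[0,T]]}{\lambda T}.
$$

The jobs at a server with $x$ jobs accumulate sojourn time in excess of their sizes at total rate $(x-1)^+$. We accordingly define the mean delay per arrival as

$$
\mathrm{Del}^\pi(G)=\limsup_{T\to\infty}\frac1{\lambda T}\,\mathbb E\int_0^T\sum_{i=1}^n(x_i(t)-1)^+\,dt .
$$

We begin with a lower bound, which applies even to policies designed for the true distribution.

**Theorem 1.** *Let $\theta\ge1$, $\Delta\ge0$ and $\Delta+1<\lambda$. For every $G$ of mean $1$ and every policy $\pi$,*

$$
B^\pi(G)\ge\frac{1}{4\theta\lambda}\,e^{-25\theta^2(\Delta+1)}.
$$

*Proof.* An accepted job is served at a speed between $1/\theta$ and $1$. Fix $b>0$. If a job of size $S$ arrives at time $a$ and is accepted, it receives at least $b\,g(a,S)$ units of work during the window $[0,\theta b]$, where

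$$
b\,g(a,S)=\begin{cases}\min\big((S-|a|)^+,\,b\big), & a<0,\\ \min\big(S,\,b-a/\theta\big), & 0\le a\le\theta b,\\ 0,& a>\theta b.\end{cases}
$$

Note that $0\le g\le1$. Let $V$ be the sum of $g(a,S)$ over all jobs of an arrival process extended to the whole real line.

Let $S_e$ have density $\mathbb P(S>r)$ on $\mathbb R_+$, and put $M=\mathbb E\min(S_e,b)$. Integrating separately over $a<0$ and $a\ge0$ gives

$$
b\int\mathbb E\,g(a,S)\,da=M+\theta(b-M),
$$

$$
b^2\int\mathbb E\,g(a,S)^2\,da=\mathbb E\min(S_e,b)^2+2\theta\,\mathbb E[S_e(b-S_e)^+].
$$

The second quantity lies in $[bM,2\theta bM]$, because $\min(r,b)^2+r(b-r)^+=b\min(r,b)$. With $v=\lambda M/b$, we obtain

$$
\mathbb EV=\theta\lambda-(\theta-1)v,\qquad v\le\operatorname{Var}V\le2\theta v .
$$

As $b$ goes from $0$ to $\infty$, $v$ goes continuously from $\lambda$ to $0$. We choose $b$ such that $v=\Delta+1$.

Now multiply the intensity of the marked arrival process by $1+\gamma g$, with $\gamma=5\theta v/\operatorname{Var}V$. The likelihood ratio has second moment $\exp(\gamma^2\operatorname{Var}V)\le e^{25\theta^2v}$. Under the new law, $V$ has mean

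$$
\mathbb EV+5\theta v\ge\theta n+1+3\theta v
$$

and variance at most $(1+\gamma)\operatorname{Var}V\le7\theta v\le(3\theta v)^2$. By Cantelli's inequality, the event $\{V\ge\theta n+1\}$ has probability at least $1/2$ under the new law. By the Cauchy–Schwarz inequality, under the original law,

$$
\mathbb E(V-\theta n)^+\ge\mathbb P(V\ge\theta n+1)\ge\tfrac14e^{-25\theta^2v}.
\tag{3}
$$

For $s\ge0$, let $V_s$ be the sum of $g(a-s,S)$ over the jobs arriving after time $0$. The servers perform at most $\theta bn$ units of work during $[s,s+\theta b]$, so

$$
\sum_{\text{rejected jobs}}g(a-s,S)\ge(V_s-\theta n)^+.
$$

Integrate over $s\in[0,T]$ and take expectations. The size of a job is independent of the decision to reject it, and $\int\mathbb Eg(a,S)\,da\le\theta$. Hence

$$
\theta\,\mathbb E[\text{number of jobs rejected in }[0,T+\theta b]]\ge\int_0^T\mathbb E(V_s-\theta n)^+\,ds .
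$$

The integrand increases to $\mathbb E(V-\theta n)^+$ as $s\to\infty$, and (3) gives the result. $\square$

## 4 A cascade policy

From now on $\theta\ge2$. Fix integers $p\ge1$ and $m\ge4p$ with $\lambda\ge2m$, and let $L=\lfloor\log_2(\lambda/m)\rfloor$. For $1\le j\le L$, put

$$
\tau_j=\frac{2^jm}{\lambda},\qquad \mu_j=\frac2{\tau_j}+5,\qquad N_j=\Big\lceil\frac{m(\mu_j+1)}2\Big\rceil .
$$

Level $j$ consists of $N_j$ servers, and a *reserve* of $72m$ servers follows level $L$. Since $N_j\le\lambda2^{-j}+4m$, at most $\lambda+76mL$ servers are used. We record that

$$
m+\frac m{\mu_j}\le\frac{2N_j}{\mu_j}\le2m,\qquad 7\le\mu_j\le\frac{4\lambda}m,\qquad 1+\log\mu_j\le4L,\qquad\mu_L\le9 .
\tag{4}
$$

Informally, level $j$ works in periods of length $\tau_j$. In each period it is offered about $2m$ jobs, keeps about $m$, and passes on the others. Each of its servers has a *primary seat*, which is refilled shortly after every completion, and a *secondary seat*, which takes surplus jobs. The surplus is measured against the predicted number of primary requests, not the actual number. The prediction error is passed to the next level.

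### 4.1 Description

The dispatcher keeps one clock, which runs at unit speed except during the pauses defined below. Period $t\ge1$ of level $j$ is the clock interval $((t-1)\tau_j,t\tau_j]$, including any pause at its end. It lasts at least $\tau_j$ in real time. We now describe one level and drop the index $j$.

*Tags.* A job of size $S$ placed at this level has the tag

$$
X=3+\lceil2S/\tau+3\chi\rceil,
$$

where $\chi$ is an independent uniform variable on $[0,1]$. Thus $X\ge3+2S/\tau$ and $\mathbb EX=\mu$. The law of $X$ charges two consecutive integers, so it is aperiodic. The dispatcher learns the tag only when the job leaves.

*Secondary seats.* A job placed in a secondary seat in period $t$ *books* it for periods $t,\dots,t+X-1$. Let $Z_t$ be the number of secondary seats booked for period $t$, with $Z_0=0$.

*Primary seats.* Server $i$ has a counter with $K_i(-1)=-2$, $K_i(0)=0$ and, for $t\ge1$,

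$$
K_i(t)-K_i(t-1)=\begin{cases}1&\text{if its secondary seat is booked for period }t,\\2&\text{otherwise.}\end{cases}
$$

Let $\mathcal T_i$ consist of $0$ and the partial sums of the tags of its successive primary jobs. The server is *due* in period $t$ if $\mathcal T_i$ meets the integer interval

$$
I_i(t)=\big(K_i(t-2),\,K_i(t-1)\big].
$$

A due server receives exactly one primary job in that period. Let $D_t$ be the number of due servers. Note that $\sum_i|I_i(t)|=2N-Z_{t-1}$.

*Routing.* With an independent uniform variable $\chi_t$ on $[0,1]$, the *quota* of period $t$ is

$$
Q_t=\Big\lfloor m+\frac{2N-Z_{t-1}}\mu+\chi_t\Big\rfloor\le4m .
$$

While the clock runs, every arrival is offered to level $1$. The jobs offered to a level during its period $t$ are handled in order of arrival.

1. Each of the first $Q_t$ jobs goes to a due server that has not yet received its job. If there is none, the job is offered at once to the next level.
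2. Each of the next $p$ jobs takes the secondary seat of lowest index that is not booked for period $t$. If there is none, the job is rejected.
3. Any further job is rejected.

A job passed on by level $L$ books a reserve server exactly as it would book a secondary seat of level $L$. It is rejected if all reserve servers are booked.

*Pauses.* If a period reaches its end while some of its due servers have not received a job, the clock is stopped for all levels. Arrivals are sent directly to those servers, and the clock restarts when each has received one. Service continues during a pause.

**Lemma 1.** *These rules define a size-blind policy, and no server ever holds more than two jobs.*

*Proof.* We argue by induction over time. Suppose a secondary job placed in period $t$ is still present at the end of period $s\ge t$. It has received at least $(s-t)\tau/2$ units of work, so $X>3+s-t$, and its seat is booked for period $s+1$. If instead it has left, its tag is known. In both cases the dispatcher knows whether the booking extends to period $s+1$, and an unbooked seat is empty. The same argument applies to the reserve.

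Now let $y\in\mathcal T_i\cap I_i(t)$, so that a primary job is placed in period $t$ and $K_i(t)\le y+3$. In each later period during which it stays, this job receives at least $\tau/2$ units of work per unit increase of the counter. If it is still present at the end of period $s\ge t$, then $2S/\tau>K_i(s)-K_i(t)$. The next point $y+X$ of $\mathcal T_i$ then exceeds $K_i(s)$, and the server is not due in period $s+1$. If the job has left, its tag is known. So the dispatcher knows which servers are due, and their primary seats are empty. $\square$

Since the policy is size-blind and arrivals are Poisson, we may construct the system from the following independent sources:

- a Poisson process indexed by clock time, and a second one for the pauses;
- for each primary seat, an i.i.d. sequence of sizes with their tags;
- for each level, an i.i.d. array of sizes with tags $X_{t,l}$, $l\le p$, where entry $(t,l)$ is given to the $l$-th secondary job of period $t$, if there is one;
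- a similar array, with $l\le4m$, for the reserve;
- the variables $\chi_t$ of each level.

Let $A_t$ be the number of jobs offered to the level in period $t$, which excludes arrivals during pauses. Let $P_t$ be the number placed in secondary seats.

**Lemma 2.** *The renewal sets $\mathcal T_i$ of a level are independent of each other and of the processes $(A,Q,P,Z,(K_i)_i)$ of that level.*

*Proof.* A level passes on $(\min(A_t,Q_t)-D_t)^+$ jobs in period $t$. By induction, the input $A$ of a level is a function of the first Poisson process and of the sources of earlier levels. Given $A$, the processes $Q,P,Z,K_i$ are computed recursively from the level's secondary tags and its variables $\chi_t$. This recursion does not involve $D$. $\square$

We can now state the main result, which is proved in Section 5.

**Theorem 2.** *Let $\theta\ge2$, let $p\ge1$ and $m\ge4p$ be integers, let $\lambda\ge2m$ and $L=\lfloor\log_2(\lambda/m)\rfloor$. If $n\ge\lambda+76mL$, then for every $G$ of mean $1$ the cascade policy satisfies*

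$$
B(G)\le C\,\frac\lambda m\,\exp\Big(-\frac{c\,p^2}{mL^2}\Big),\qquad \mathrm{Del}(G)\le\frac{2p}m .
$$

### 4.2 Performance consequences

**Corollary 1.** *Let $\theta\ge2$ and let $n$ be large enough. In each case below there is a policy, depending only on $n$ and $\lambda$, that satisfies the bound for all $G$ of mean $1$.*

1. *If $n/2\le\lambda\le n$, then $B(G)\le Cn\exp(-c\Delta/\log^3n)$.*
2. *If $\lambda\ge n/2$, then $B(G)\le(1-n/\lambda)^++C\log^4n/n$.*
3. *If $\lambda=\rho n$ with $\rho\in(0,1)$ fixed and $n\ge n_0(\rho)$, then $B(G)\le e^{-c(\rho)n}$ with $c(\rho)>0$.*

*Proof.* For the first claim, apply Theorem 2 with $p=\lfloor\Delta/(304\log_2n)\rfloor$ and $m=4p$. If $p=0$, the bound is trivial.

For the second, choose $\Delta_0=C\log^4n$ such that the first bound is at most $1/n$ for $\Delta\ge\Delta_0$. If $\lambda>n-\Delta_0$, first reject arrivals independently so as to reduce their rate to $n-\Delta_0$. This adds at most $(1-n/\lambda)^++2\Delta_0/n$ to the blocking probability.

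For the third, take $p=\lfloor\varepsilon n\rfloor$ and $m=4p$, where $8\varepsilon\le\rho$ and $304\varepsilon\log_2(1/\varepsilon)\le1-\rho$. Then $L\le\log_2(1/\varepsilon)$ for large $n$, and Theorem 2 applies. $\square$

The second claim and Theorem 1 give (1). Comparing with (2), we obtain the optimality gap.

**Corollary 2.** *Fix $\theta\ge2$ and let $\lambda=n$. There are constants $c_\theta,C_\theta>0$ such that, for all large $n$ and all $G$ of mean $1$,*

$$
c_\theta\,\frac{n^{1/(\theta+1)}}{\log^4n}\;\le\;\frac{B^{\rm ins}}{\inf_\pi B^\pi(G)}\;\le\;C_\theta\,n^{1/(\theta+1)} .
$$

## 5 Estimates for the blocking probability

A secondary job lowers later quotas by $X/\mu$ in total, up to rounding. On average, it can therefore cause one further secondary placement. The spare servers make this feedback subcritical, but only by a margin of order $1/\mu$. We have to show that it does not amplify the noise too much, whatever the law of $X$.

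### 5.1 Two renewal estimates

Fix a level, with tag $X$ of mean $\mu$. Let $R$ have the law $\mathbb P(R=r)=\mathbb P(X\ge r)/\mu$, $r\ge1$, and define

$$
k(r)=\Big(1-\frac1\mu\Big)\mathbb P(R=r),\qquad U=\sum_{i\ge0}k^{*i},\qquad W(a)=\sum_{b\le a}U(b).
$$

Thus $U(a)$ is the probability that a terminating renewal process visits $a$. Both $U$ and $W$ vanish on the negative integers, and

$$
U(0)=1,\qquad 0\le U\le1,\qquad\|U\|_1=\mu,\qquad U=\delta_0+k*U .
$$

The next two lemmas are proved in the Appendix.

**Lemma 3.** *Let $\kappa(a)=U(a)/W(a)$ for $a\ge0$.*

*(a) For all $a$, $\mathbb E[W(a)-W(a-R)]\le1$.*

*(b) $\sum_a\mathbb E[(W(a)-W(a-X))^2]\le2\mu^2$ and $\sum_aU(a)^2\le3$.*

*(c) For $a,r\ge0$, $U(a)-U(a-r)\le\kappa(a)\,(W(a)-W(a-r))$. Moreover, $\sum_{a\ge0}\kappa(a)\le1+\log\mu$.*

The second lemma controls the requests of one server of the previous level, for any prescribed trajectory of its counter.

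**Lemma 4.** *Let $X'$ be a positive integer variable with mean $\mu'\ge\mu$, stochastically smaller than $2X$. Let $\mathcal T\subset\mathbb Z$ be a stationary renewal set with gaps distributed as $X'$. Let $\sigma:\{-1,0,1,\dots\}\to\{1,2,\dots\}$ be nondecreasing and take each value between two and four times. Fix $t\ge1$, put $f(y)=U(t-\sigma(y))$ for $y\ge-1$ and $f(y)=0$ otherwise, and let*

$$
\Gamma=\sum_{y\in\mathcal T}f(y)-\frac1{\mu'}\sum_{y\in\mathbb Z}f(y).
$$

*If $\ell\ge\max(2,1+\log\mu)$ and $|z|\le1/(40\ell)$, then*

$$
\log\mathbb Ee^{z\Gamma}\le1000\,\ell^2z^2/\mu' .
$$

### 5.2 The input of a level

Call a family of random variables $Y$ *controlled* if, for some absolute constant $C$, each of them satisfies

$$
\log\mathbb Ee^{zY}\le CmL^2z^2\qquad\text{for }|z|\le\frac1{CL}.
\tag{5}
$$

By the Cauchy–Schwarz inequality, the sum or difference of two controlled families is controlled. No independence is needed.

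For example, consider the rounding errors

$$
r_t=Q_t-m-\frac{2N-Z_{t-1}}\mu .
$$

Condition on all sources except the variables $\chi_t$ of the level, and reveal these in order. Then the $r_t$ are martingale differences bounded by $1$. By Hoeffding's lemma and Lemma 3(b), $(U*r)_t$ is controlled.

**Proposition 1.** *At every level, $A_t\le2m+\xi_t+e_t$, where $(U*\xi)_t$ is controlled and the $e_t$ are nonnegative, bounded uniformly in $t$, and satisfy*

$$
\limsup_{t\to\infty}\mathbb Ee_t\le11e^{-m/8}.
$$

*Proof.* At level $1$, the $A_t$ are independent Poisson variables of mean $2m$. Take $\xi_t=A_t-2m$ and $e_t=0$. For $|z|\le1$,

$$
\log\mathbb Ee^{z(U*\xi)_t}\le2mz^2\sum_aU(a)^2\le6mz^2 .
$$

Consider a later level, and mark the quantities of the previous level with a prime. Since $\tau'=\tau/2$, we have $\mu'\ge\mu$. Using the same $(S,\chi)$ in both tags shows that $X'$ is stochastically smaller than $2X$. The routing rule gives

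$$
A_t\le\sum_{s\in\{2t-1,2t\}}(Q'_s-D'_s)^+ .
\tag{6}
$$

An aperiodic discrete renewal process with finite mean can be coupled with its stationary version so that the two coincide beyond an almost surely finite point [10, Ch. II]. Couple each $\mathcal T'_i$ in this way with a stationary set $\widehat{\mathcal T}_i\subset\mathbb Z$. By Lemma 2, the pairs $(\mathcal T'_i,\widehat{\mathcal T}_i)$ can be taken independent of each other and of all counters of the previous level. Put

$$
\widehat D_s=\sum_i|\widehat{\mathcal T}_i\cap I'_i(s)|,\qquad\eta_s=\widehat D_s-\frac{2N'-Z'_{s-1}}{\mu'} .
$$

Then $Q'_s-\widehat D_s=m+r'_s-\eta_s$. By (6), the required inequality holds with

$$
\xi_t=\sum_{s\in\{2t-1,2t\}}(r'_s-\eta_s),\qquad
e_t=\sum_{s\in\{2t-1,2t\}}\Big[(\eta_s-m+1)^++|\widehat D_s-D'_s|\Big].
$$

Since $K'_i(s)\ge s$, the variable $|\widehat D_s-D'_s|\le N'$ is almost surely zero for large $s$, so its mean tends to $0$. Given the counters, $\widehat D_s$ is a sum of independent Bernoulli variables with total mean $(2N'-Z'_{s-1})/\mu'\le2m$. Hence $\mathbb Ee^{\eta_s/4}\le e^{m/8}$. Using $x^+\le4e^{x/4}$, we get

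$$
\mathbb E(\eta_s-m+1)^+\le4e^{1/4}e^{-m/8},
$$

which proves the claim on $e_t$.

Next,

$$
(U*\xi)_t=\sum_{s\ge1}U(t-\lceil s/2\rceil)\,r'_s-\sum_{s\ge1}U(t-\lceil s/2\rceil)\,\eta_s .
$$

The first sum is controlled by the argument given for $U*r$. For the second, condition on the counters and set $\sigma_i(y)=\lceil s/2\rceil$ for $y\in I'_i(s)$. The sum becomes $\sum_{i\le N'}\Gamma_i$, where the $\Gamma_i$ are independent variables of the form in Lemma 4. Take $\ell=4L$ and recall from (4) that $N'\le m\mu'$. For $|z|\le1/(40\ell)$, the conditional logarithmic moment generating function is at most $1000m\ell^2z^2$. This bound does not depend on the counters, so the second sum is controlled. $\square$

The constants in Proposition 1 do not deteriorate from one level to the next, because the proof uses no estimate on the input of the previous level.

### 5.3 Proof of Theorem 2

Fix a level and let $y_t=A_t-Q_t$, so that $P_t\le\min(p,y_t^+)$.

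*A renewal inequality.* By the booking rule,

$$
\frac{Z_{t-1}}\mu=\sum_{s<t}P_s\,\mathbb P(R=t-s)+\zeta_t,
$$

where

$$
\zeta_t=\frac1\mu\sum_{s<t}\sum_{l\le P_s}\big[\mathbf 1_{\{X_{s,l}\ge t-s\}}-\mathbb P(X\ge t-s)\big].
$$

As $P_s\le p\le m$, we have $\sum_{s<t}P_s\,\mathbb P(R=t-s)\le(k*P)_t+m/\mu$. On the other hand, (4) gives

$$
Q_t\ge2m+\frac m\mu-\frac{Z_{t-1}}\mu+r_t .
$$

Together with Proposition 1, these inequalities yield

$$
y_t\le(k*y^+)_t+\phi_t+e_t,\qquad\text{where }\phi=\xi-r+\zeta .
\tag{7}
$$

*The linear response.* Put $x=U*\phi$. We have already seen that $U*\xi$ and $U*r$ are controlled. For the remaining term,

$$
(U*\zeta)_t=\sum_{s<t}\sum_{l\le P_s}\big(\Phi_{s,l}-\mathbb E\Phi_{s,l}\big),\qquad
\Phi_{s,l}=\frac{W(t-s-1)-W(t-s-1-X_{s,l})}\mu\in[0,1].
$$

The number $P_s$ depends on the secondary tags of this level only through those of periods before $s$. Conditioning on the other sources and revealing the tags in order, we obtain from Lemma 3(b), for $|z|\le1$,

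$$
\log\mathbb Ee^{z(U*\zeta)_t}\le z^2\sum_{s<t}\sum_{l\le p}\mathbb E\Phi_{s,l}^2\le2pz^2 .
$$

Thus $x_t$ satisfies (5) with some absolute constant $C_0\ge1$. Set

$$
z=\frac p{4C_0mL^2},\qquad\Lambda=\frac{zp}4=\frac{p^2}{16C_0mL^2}\le\frac m8 .
$$

We may assume $\Lambda\ge1$, as the blocking bound is otherwise trivial. Since $u^+\le e^{zu}/z$,

$$
\mathbb E(\pm x_t-p/2)^+\le z^{-1}e^{-\Lambda}\le p\,e^{-\Lambda}.
\tag{8}
$$

*Comparison.* For $t\ge1$, define

$$
d_t=e_t+(x_t+p/2)^-,\qquad\bar y_t=x_t+p/2+(U*d)_t .
$$

Then $\bar y_t\ge0$, because $(U*d)_t\ge d_t$. The identity $U=\delta_0+k*U$ and the bound $\|k\|_1\le1$ give

$$
(k*\bar y)_t+\phi_t+e_t\le x_t+p/2+(U*d)_t-d_t+e_t\le\bar y_t .
$$

Since $k$ is supported on the positive integers, (7) and induction on $t$ show that $y_t^+\le\bar y_t$. Therefore

$$
(y_t-p)^+\le(x_t-p/2)^++(U*d)_t .
$$

Using (8), Proposition 1 and $\|U\|_1=\mu$, we conclude that

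$$
\limsup_{t\to\infty}\mathbb E(y_t-p)^+\le C\mu m\,e^{-\Lambda}.
\tag{9}
$$

*Counting rejections.* Rule 3 rejects $(y_t-p)^+$ jobs in period $t$. Rule 2 rejects at most $p$ jobs, and only if $Z_t=N$. Now

$$
Z_t\le\sum_{s\le t}\sum_{l\le p}\mathbf 1_{\{X_{s,l}>t-s\}} .
$$

The right side is a sum of independent Bernoulli variables with total mean at most $p\mu\le N/2$. Chernoff's bound gives $\mathbb P(Z_t=N)\le e^{-N/6}\le e^{-m/2}$.

The reserve is offered at most $4m$ jobs per period. Its number of bookings is dominated in the same way by a sum with mean at most $4m\mu_L\le36m$. It therefore rejects at most $4me^{-12m}$ jobs per period on average. Both of these contributions are absorbed in the bound (9).

No job is rejected during a pause. By real time $T$, level $j$ has started at most $\lceil T/\tau_j\rceil$ periods. Hence

$$
B(G)\le\sum_{j=1}^L\frac{C\mu_jm\,e^{-\Lambda}}{\lambda\tau_j}
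=Ce^{-\Lambda}\sum_{j=1}^L2^{-j}\mu_j\le4C\,\frac\lambda m\,e^{-\Lambda}.
$$

*Delay.* A server holds two jobs only while a secondary job is present, and such a job stays at most twice its size. Each period of a level uses at most $p$ entries of its secondary array, each of mean size $1$. Thus

$$
\mathrm{Del}(G)\le\sum_{j=1}^L\frac{2p}{\lambda\tau_j}\le\frac{2p}m .\qquad\square
$$

## 6 Engineering insights and future work

#### Performance planning

Under the insensitive policy at critical load, a larger buffer improves the blocking exponent but raises the limiting mean delay to $\theta-1$. Theorem 2 shows that, in a large system, small blocking and small delay can be guaranteed together with buffers of size two.

**Corollary 3.** *Fix $\theta\ge2$ and $a>1$, and let $\lambda$ be large enough. For $\lambda^{-1/3}\le\delta\le1/2$, there is a policy using at most*

$$
\lambda+Ca\,\delta^{-2}\log^4\lambda
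$$

*servers such that $B(G)\le\lambda^{-a}$ and $\mathrm{Del}(G)\le\delta$ for all $G$ of mean $1$. Conversely, if some policy achieves $B(G)\le\lambda^{-a}$ for even one $G$ of mean $1$, then*

$$
n\ge\lambda+\frac{(a-1)\log\lambda}{25\theta^2}-2 .
$$

*Proof.* For the first claim, apply Theorem 2 with $p=\lceil C'a\delta^{-1}\log^3\lambda\rceil$ and $m=\lceil2/\delta\rceil p$, where $C'$ is a large absolute constant.

For the converse, suppose that $n$ is smaller than the stated value. Adding unused servers if necessary, we may assume that $n\ge\lambda$ as well. For large $\lambda$, Theorem 1 applies and gives $B(G)\ge e^{25\theta^2}\lambda^{-a}/(4\theta)>\lambda^{-a}$. $\square$

#### Practical schemes

The cascade needs timers and completion messages, but no information on $G$ beyond its mean. It does need that mean and the arrival rate, which the insensitive rule does not. Our constants are also large and have not been optimized. The results identify the scale of the best robust guarantee. They do not show that this particular policy outperforms the insensitive one in a farm of moderate size.

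#### Future research directions

Three questions remain open.

- Can the logarithmic factor in (1) be removed? Each level of a cascade has its own spare servers, so a different construction seems necessary.
- Can a policy that depends only on current queue lengths reach $n^{-1+o(1)}$ uniformly in $G$?
- At a fixed load $\rho<1$, Theorem 1 (for $\rho>1/2$) and Corollary 1 show that the best robust guarantee is exponentially small in $n$. What is its exact exponent?

## References

[1] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[2] T. Bonald, M. Jonckheere and A. Proutière. Insensitive load balancing. In *Proc. ACM SIGMETRICS/Performance*, 2004.

[3] M. van der Boor and C. Comte. Load balancing in heterogeneous server clusters: insights from a product-form queueing model. arXiv:2109.00868, 2021.

[4] C. Comte. Dynamic load balancing with tokens. arXiv:1804.01783, 2018.

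[5] S. Foss and A. L. Stolyar. Large-scale join-idle-queue system with general service times. *J. Appl. Probab.* 54, 2017.

[6] S. Grishechkin. On a relationship between processor-sharing queues and Crump–Mode–Jagers branching processes. *Adv. Appl. Probab.* 24, 1992.

[7] V. Gupta and N. Walton. Load balancing in the non-degenerate slowdown regime. arXiv:1707.01969, 2017.

[8] Y. Hong, Q. Xie and W. Wang. Near-optimal stochastic bin-packing in large service systems with time-varying item sizes. arXiv:2209.04123, 2022.

[9] M. Jonckheere and B. J. Prabhu. Asymptotics of insensitive load balancing and blocking phases. arXiv:1605.02996, 2016.

[10] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[11] X. Liu, K. Gong and L. Ying. Large-system insensitivity of zero-waiting load balancing algorithms. arXiv:2202.07971, 2022.

[12] X. Liu and L. Ying. On universal scaling of distributed queues under load balancing. arXiv:1912.11904, 2019.

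[13] Y. Lu, Q. Xie, G. Kliot, A. Geller, J. R. Larus and A. Greenberg. Join-Idle-Queue: a novel load balancing algorithm for dynamically scalable web services. *Perform. Eval.* 68, 2011.

[14] W. You. Routing information and stationary limits in many-server load balancing. arXiv:2611.19766, 2026.

## Appendix A. Proof of Lemma 3

Summing the identity $U=\delta_0+k*U$ gives

$$
W(a)=1+\sum_{r\ge1}k(r)W(a-r),\qquad a\ge0 .
\tag{10}
$$

Since $k(r)\le\mathbb P(R=r)$, this proves (a) for $a\ge0$. For $a<0$ there is nothing to prove.

For (b), expand the square of $W(a)-W(a-X)=\sum_{a-X<b\le a}U(b)$. A pair $(b,b')$ occurs for $(X-|b-b'|)^+$ values of $a$, and $\mathbb E(X-d)^+=\mu\,\mathbb P(R>d)$ for integers $d\ge0$. Thus

$$
\begin{aligned}
\sum_a\mathbb E[(W(a)-W(a-X))^2]
&\le2\mu\sum_bU(b)\sum_{b'\le b}U(b')\,\mathbb P(R>b-b')\\
&=2\mu\sum_bU(b)\,\mathbb E[W(b)-W(b-R)]\le2\mu^2 .
\end{aligned}
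$$

For $a\ge1$, we have $U(a)=(k*U)(a)\le\mu^{-1}\mathbb E[W(a-1)-W(a-1-X)]$. Jensen's inequality gives $\sum_{a\ge1}U(a)^2\le2$, which completes (b).

For (c), let $\beta_a=W(a-1)/W(a)$ for $a\ge1$, and $\beta_a=0$ for $a\le0$. Subtract (10) at $a$ from (10) at $a+1$ and divide by $W(a)$. This gives

$$
\frac1{\beta_{a+1}}=1+k(1)-\sum_{r\ge1}\big(k(r)-k(r+1)\big)\,\beta_a\beta_{a-1}\cdots\beta_{a-r+1},\qquad a\ge0 .
$$

The coefficients $k(r)-k(r+1)$ are nonnegative. So if $\beta$ is nondecreasing up to index $a+1$, then $\beta_{a+2}\ge\beta_{a+1}$. Since $\beta_0=0\le\beta_1$, induction shows that $\beta$ is nondecreasing.

Hence $\kappa=1-\beta$ is nonincreasing, and $U(a-r)\ge\kappa(a)W(a-r)$ for all $r\ge0$, both sides being zero when $r>a$. This is the first assertion of (c). Finally, $\kappa(0)=1$ and $\kappa(a)\le\log(W(a)/W(a-1))$ for $a\ge1$. Summing gives $\sum_a\kappa(a)\le1+\log\mu$. $\square$

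## Appendix B. Proof of Lemma 4

The function $f$ is nonnegative and finitely supported, with $\|f\|_1\le4\mu$. Let $\mathbb P(R'=r)=\mathbb P(X'\ge r)/\mu'$ for $r\ge1$, and put $J=\lceil R'/2\rceil$. The assumptions on $X'$ give

$$
\mathbb P(J=r)=\frac{\mathbb P(X'\ge2r-1)+\mathbb P(X'\ge2r)}{\mu'}\le2\,\mathbb P(R=r).
$$

By Lemma 3(a) and the assumptions on $\sigma$,

$$
\mathbb E[W(a)-W(a-J)]\le2,\qquad
0\le\sigma(y+r)-\sigma(y)\le J\quad\text{for }y\ge-1,\ 0\le r<R' .
\tag{11}
$$

For $y\in\mathbb Z$ and an integer $q\ge1$, define

$$
Y(y,q)=\frac1{\mu'}\sum_{r=0}^{q-1}f(y+r)\in[0,4],\qquad
h(y)=f(y)-\mathbb EY(y,X'),\qquad v(y)=\mathbb E[Y(y,X')^2].
$$

We first show that

$$
\sum_yh(y)=0,\qquad\|h\|_1\le16\ell,\qquad\|v\|_1\le96 .
\tag{12}
$$

We have $\mathbb EY(y,X')=\mathbb Ef(y+R'-1)$, so $h$ is summable with sum $0$. If $y\ge-1$ and $a=t-\sigma(y)\ge0$, then Lemma 3(c) and (11) give $h(y)\le2\kappa(a)$. For all other $y$, $f(y)=0$ and so $h(y)\le0$. Each value of $a$ arises at most four times. Hence $\|h\|_1=2\|h^+\|_1\le16\ell$.

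Expanding the square as in Appendix A,

$$
\|v\|_1\le\frac2{\mu'}\sum_yf(y)\;\mathbb E\sum_{r=0}^{R'-1}f(y+r).
$$

For $y\ge-1$ and $a=t-\sigma(y)$, the inner sum is at most

$$
4\sum_{b=0}^JU(a-b)\le4\big(1+W(a)-W(a-J)\big).
$$

Its mean is at most $12$ by (11). Since $\|f\|_1\le4\mu\le4\mu'$, this proves (12).

For $y\in\mathcal T$, let $X'_y$ be the distance to the next point of $\mathcal T$. The intervals $[y,y+X'_y)$ partition $\mathbb Z$, so

$$
\Gamma=\sum_{y\in\mathcal T}\big(f(y)-Y(y,X'_y)\big).
$$

Put $w=2zh+4z^2v$ and $V=\sum_{y\in\mathcal T}w(y)$. Since $|2zY|\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\mathbb E\exp\big(2z(f(y)-Y(y,X'))\big)\le e^{w(y)} .
$$

Apply this inequality successively at the points of $\mathcal T\cap[-M,\infty)$, whose gaps are i.i.d. and independent of the first point. Only finitely many of these points contribute. Letting $M\to\infty$ and using Fatou's lemma, we obtain $\mathbb Ee^{2z\Gamma-V}\le1$. By the Cauchy–Schwarz inequality,

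$$
\mathbb Ee^{z\Gamma}\le(\mathbb Ee^V)^{1/2}.
\tag{13}
$$

For $|z|\le1/(40\ell)$, (12) gives the deterministic bound

$$
|V|\le\|w\|_1\le32\ell|z|+384z^2\le40\ell|z|\le1 .
$$

Each integer belongs to $\mathcal T$ with probability $1/\mu'$, and $h$ sums to zero. Therefore

$$
\mathbb EV\le\frac{384z^2}{\mu'},\qquad
\mathbb EV^2\le\|w\|_1\,\mathbb E\sum_{y\in\mathcal T}|w(y)|\le\frac{1600\ell^2z^2}{\mu'} .
$$

It follows that $\mathbb Ee^V\le1+\mathbb EV+\mathbb EV^2\le\exp(2000\ell^2z^2/\mu')$, and (13) completes the proof. $\square$
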